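# Identification of Discounted Markov Decision Processes without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the payoffs of a discounted Markov decision process (MDP) can be recovered from choice data if the unobserved shocks are serially correlated. States and actions are finite, and transitions are accessible and aperiodic. The shocks are exogenous and include an i.i.d. term with a density and full support. The analyst knows their law, the discount factor, and the steady-state law of the entire sequence of states and actions. The main result is a necessary and sufficient condition for two non-equivalent payoff vectors to be distinguished under every such shock process with a bounded persistent component: either some state is unavoidable at long horizons, or the difference between the payoffs has a monotone cycle. In the first case boundedness is not needed, and the payoffs solve a convex program. This covers Rust's engine replacement model whenever mileage can remain at its lowest level. When the condition fails, there is a logit model with a finite hidden Markov chain in which the two payoff vectors generate exactly the same data, at every panel length. The entry and exit model is identified under all bounded shock processes if and only if the discount factor is at most one half. When the state is the last choice among three or more alternatives, this holds for no discount factor in (0,1).

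## Introduction

The estimation of Markov decision processes (MDPs) rests on an inversion theorem. If the discount factor and the distribution of the shocks are known, choice data determine agents' payoffs up to one normalization per state (Hotz and Miller [1993], Magnac and Thesmar [2002]). The theorem assumes Conditional Independence [Rust, 1987], which excludes any persistence in what the analyst does not observe. With persistent shocks, the agents found in a given state are a selected sample, and the selection depends on the payoffs to be recovered. This is the initial conditions problem of Heckman [1981].

Rosaia [2021] shows that selection on permanent types is harmless if agents do not discount the future. Long-run state-action frequencies are then the gradient of a convex function of the payoffs, and this survives averaging over a known distribution of types. He contrasts this with discounted models, where dynamic selection is an obstacle. The present paper determines exactly when the obstacle can be overcome in discounted models, for shocks with arbitrary serial dependence.

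Throughout, states and actions are finite, transitions are accessible and aperiodic, and the shocks are exogenous and contain an i.i.d. term with a density and full support. As in the classical theorem, their law and the discount factor are known. The analyst observes steady-state panels of unlimited length.

First, the paper restores duality under a condition on the support of the transitions. Call a state unavoidable if, for every horizon, there is a starting state from which all strategies reach it at that horizon with positive probability. A reweighting of the data then recovers the behavior of an agent placed in that state independently of her shocks. The resulting frequencies are the gradient of a convex function, and they identify the payoffs globally, up to the usual normalization. No rank, completeness or ergodicity assumption is needed.

Second, the paper characterizes identification in all remaining environments. The difference between two payoff vectors defines two directed graphs on the states. If either graph has a cycle, the payoffs are distinguished whenever the persistent shocks are bounded. If neither does, there is a logit model with a finite, irreducible and aperiodic hidden Markov chain under which both payoffs generate the same law for the whole observed process.

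The criterion separates the standard models. Engine replacement is identified for every discount factor, provided mileage can remain at its lowest level. Entry and exit is identified under all bounded shock processes exactly when the discount factor is at most one half. Models whose state is the last choice among three or more alternatives have this property at no discount factor in $(0,1)$.

The closest results on discounted models are of three kinds. Kasahara and Shimotsu [2009] and Hu and Shum [2012] identify latent types or states under rank or injectivity conditions on behavior. Bunting [2023] gives primitive conditions for permanent heterogeneity, and Aguirregabiria, Gu and Luo [2021] eliminate fixed effects from certain logit models. A second approach, due to Connault [2014], establishes a generic identification structure for models with finite hidden chains. A third, due to Berry and Compiani [2023], allows serial correlation and uses instruments to obtain identified sets. These papers allow features of the unobservables to be unknown, and most use short panels, so the results here do not contain theirs. To my knowledge, neither a necessary and sufficient condition for global identification under arbitrary serial correlation, nor the exact failure of identification constructed here, has been given before.

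Section 1 sets up the model, Section 2 presents the duality, Section 3 states the characterization, and Section 4 applies it. All proofs are in the Appendix.

## 1 Markov Decision Processes with Persistent Shocks

### 1.1 Environment

The sets $X$ of states and $A$ of actions are finite, with $|A|\ge2$. After action $a$ in state $x$, the next state is drawn from $T(a,x)=T(\cdot|a,x)$. The discount factor is $\beta\in(0,1)$.

**Assumption 1.** *(Accessibility and aperiodicity) Some power of the matrix $|A|^{-1}\sum_aT(x'|a,x)$ is strictly positive.*

The utility of action $a$ in state $x$ at date $t$ is
$$u(a,x)+\eta(a,x,z_t)+\epsilon_t(a).$$
The agent observes $z_t$ and $\epsilon_t$ before choosing, and the analyst observes neither. The vector $u\in\mathbb R^{A\times X}$ is to be identified.

**Definition 1.** A *shock process* consists of:

i) a stationary Markov chain $(z_t)$ on a standard Borel space, with marginal law $\nu$, and a $\nu$-integrable function $\eta$;

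ii) i.i.d. vectors $\epsilon_t$ whose distribution $F$ is absolutely continuous, with full support and finite mean.

The chain, the vectors $\epsilon_t$ and the randomness in the state transitions are mutually independent. The process is *bounded* if $\eta$ is bounded. It is *finite logit* if the chain is finite, irreducible and aperiodic and $F$ is the standard logit distribution, centered to have mean zero.

Since $z_t$ may record an entire history, the Markov property does not restrict serial dependence. The chain need not be ergodic, so permanent types are included. It may also carry advance information about future shocks.

### 1.2 Optimality and observed outcomes

Let $w(Q)=\mathrm E_F\max_a[Q(a)+\epsilon(a)]$ for $Q\in\mathbb R^A$. The Bellman equations are
$$V_u(x,z)=w(Q_u(\cdot,x,z)),\qquad Q_u(a,x,z)=u(a,x)+\eta(a,x,z)+\beta\,T(a,x)\cdot \mathrm E[V_u(\cdot,z_1)|z_0=z].$$
They define a contraction for the norm $\int\max_x|V(x,z)|\,d\nu$, so they have a unique integrable solution. The optimal choice probabilities are $\sigma_u(\cdot|x,z)=\nabla w(Q_u(\cdot,x,z))$.

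These probabilities generate a unique steady state (Appendix A). Let $\mathcal L(u)$ be the steady-state law of $(x_t,a_t)_{t\in\mathbb Z}$. Knowing $\mathcal L(u)$ is the same as knowing the distribution of panels of every length.

Some changes in payoffs never affect behavior. Define
$$N=\{f\in\mathbb R^{A\times X}:\ f(a,x)=h(x)-\beta\,T(a,x)\cdot h\text{ for some }h\in\mathbb R^X\}.$$
Adding such an $f$ to $u$ adds $h$ to the value function and leaves $\sigma_u$ unchanged (see Ng, Harada and Russell [1999]). Call $u$ and $v$ *equivalent* if $v-u\in N$. Say that payoffs are *identified* under a shock process if $\mathcal L(u)=\mathcal L(v)$ only when $u$ and $v$ are equivalent. The classical theorem says that payoffs are identified when $\eta=0$.

## 2 Duality

For $Y\subseteq X$, let
$$\mathrm{Pre}(Y)=\{x:\ T(Y|a,x)>0\text{ for every }a\}.$$
This is a predecessor operator of the kind used in reachability games. Its $n$-th iterate $\mathrm{Pre}^n(Y)$ is the set of states from which every strategy reaches $Y$ with positive probability exactly $n$ periods later.

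**Definition 2.** A state $y$ is *unavoidable* if $\mathrm{Pre}^n\{y\}\ne\varnothing$ for every $n$.

This depends only on the support of $T$. It holds, for instance, if $T(y|a,y)>0$ for every $a$.

Consider an agent placed in state $y$ at date zero, with $z_0$ drawn from $\nu$. Her discounted state-action frequency and her normalized value are
$$\mu^y(u)(a,x)=(1-\beta)\sum_{t\ge0}\beta^t\Pr[a_t=a,\,x_t=x],\qquad W^y(u)=(1-\beta)\int V_u(y,z)\,d\nu .$$
She is not typical of the agents observed in state $y$, whose shocks are selected. Nevertheless, her behavior can be recovered.

**Theorem 1.** *Let Assumption 1 hold and let $y$ be unavoidable. For every shock process, bounded or not:*

*i) $\mu^y(u)$ is determined by $\mathcal L(u)$, through a formula that involves only $T$ and $\beta$;*

*ii) $W^y$ is convex and differentiable, with $\nabla W^y=\mu^y$;*

*iii) the solutions of*
$$\max_{v\in\mathbb R^{A\times X}}\ [\mu^y(u)\cdot v-W^y(v)]\tag{1}$$
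*are exactly the vectors equivalent to $u$.*

*In particular, payoffs are identified.*

In words, the randomness of the transitions serves as an experiment. The analyst keeps the histories that happen to move toward $y$, and weights each by the inverse probability of those transitions. No choice can rule out such a history, so the reweighted agents arrive at $y$ whatever their shocks along the way. Letting the experiment run for a long time removes the selection present at its start.

The weights are those of sequential inverse probability weighting, which implements the formula of Robins [1986]. Kasahara and Shimotsu [2009] similarly divide by transition probabilities. Problem (1) is the counterpart of the dual problems of Chiong, Galichon and Shum [2016] and Rosaia [2021].

## 3 Identification

Without an unavoidable state, the answer depends on the direction in which payoffs differ. Fix $u$ and $v$, and let $f=v-u$.

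A *plan* $\pi$ prescribes an action $\pi_t(x)$ for each date $t\ge0$ and state $x$. Define
$$h_\pi(x)=\mathrm E_\pi\Big[\sum_{t\ge0}\beta^tf(a_t,x_t)\,\Big|\,x_0=x\Big],\qquad q_\pi(a,x)=f(a,x)+\beta\,T(a,x)\cdot h_\pi .$$
Write $a\succeq_xb$ if $q_\pi(a,x)\ge q_\pi(b,x)$ for every plan. Write $a\succ_xb$ if, in addition, the inequality is strict for some plan. Thus $a\succeq_xb$ means that the change in payoffs benefits $a$ at least as much as $b$, whichever plan is followed afterwards.

**Definition 3.** A set $U\subseteq A$ is *favored* at $x$ if $a\succeq_xb$ for all $a\in U$ and $b\notin U$, and $a\succ_xb$ for at least one such pair. Write $x\to_fy$ if there are a set $U$ favored at $x$ and an integer $n\ge0$ such that
$$T(\mathrm{Pre}^n\{y\}|a,x)>0\quad\text{for every }a\in U.$$
Say that $f$ has a *monotone cycle* if $\to_f$ or $\to_{-f}$ has a directed cycle, loops included.

These definitions involve only $T$, $\beta$ and $f$. The following is the main result.

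**Theorem 2.** *Let Assumption 1 hold, let $\beta\in(0,1)$, and let $u$ and $v$ not be equivalent. The following are equivalent:*

*i) $\mathcal L(u)\ne\mathcal L(v)$ under every bounded shock process;*

*ii) $\mathcal L(u)\ne\mathcal L(v)$ under every finite logit shock process;*

*iii) some state is unavoidable, or $v-u$ has a monotone cycle.*

To see why a cycle suffices, note that the change in payoffs makes a favored set more likely, whatever the persistent shock. The weighted probability of going around the cycle many times therefore decays at different exponential rates under $u$ and $v$. Initial conditions affect it only by a bounded factor.

The converse rests on a tension between discounting and stationarity. Adding $f$ to the payoffs moves agents toward behavior with a higher discounted sum of $f$, and one way to raise a discounted sum is to do the same thing earlier. But the analyst does not see the timing of choices relative to the hidden chain. The proof constructs a population whose aggregate response to $f$ is exactly to bring all behavior forward by a fixed number of periods. Individual types respond in other ways, and selection conceals the difference. The main step shows that unavoidable states and monotone cycles are the only obstructions to this construction.

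The counterexamples are built for the pair $u,v$. They use many hidden states, and shocks that depend on both the action and the state, so they are compatible with generic identification and with identification in narrower families. The positive results use arbitrarily long panels, and no claim is made about rates of estimation.

## 4 Examples

### 4.1 Engine replacement

In the model of Rust [1987], as presented by Rosaia [2021], replacing the engine returns mileage to its lowest level. Suppose that a bus at that level stays there with positive probability when its engine is kept. Then Assumption 1 holds and the lowest level is unavoidable. Theorem 1 gives the following.

**Corollary 1.** *In this model, payoffs are identified for every $\beta\in(0,1)$ and every shock process.*

This includes logit shocks combined with Gaussian autoregressive ones, with or without permanent types. The same conclusion holds in any accessible model with a state that can persist under every action.

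### 4.2 Entry and exit

Let $X=A=\{0,1\}$, with the next state equal to the current action. Every $f$ is equivalent to exactly one vector of the form
$$f(a,x)=\theta a-c\,1\{a\ne x\},$$
where $\theta$ is a change in profits and $c$ is a change in the switching cost.

**Proposition 1.** *Let $v-u$ have this form, with $(\theta,c)\ne(0,0)$. There is a finite logit shock process with $\mathcal L(u)=\mathcal L(v)$ if and only if*
$$(1-\beta)|c|<(2\beta-1)|\theta|.$$
*Hence payoffs are identified under every bounded shock process if and only if $\beta\le1/2$.*

For $\beta>1/2$, even a change in profits alone can be undetectable.

### 4.3 Three or more alternatives

Let $X=A=\{1,2,\dots,|A|\}$, again with the next state equal to the current action, as in basic models of brand or location choice.

**Proposition 2.** *Let $|A|\ge3$. For every $\beta\in(0,1)$ and every $u$, there are a non-equivalent $v$ and a finite logit shock process with $\mathcal L(u)=\mathcal L(v)$. If $|A|\ge4$, $v$ can be obtained from $u$ by raising the intercepts of two alternatives.*

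## A Preliminaries

**Static choice.** The function $w$ is convex and continuously differentiable. Its gradient is the strictly positive vector of choice probabilities. I use the following consequence of full support.

(S) *If $D(a)>D(b)$, then with positive probability $b$ is strictly optimal at $Q$ and $a$ is strictly optimal at $Q+D$.*

Indeed, this happens on the open set of $\epsilon$ where $b$ beats $a$ by less than $D(a)-D(b)$ and the other actions are far behind. It follows that $w(Q+D)-w(Q)-\nabla w(Q)\cdot D$ is nonnegative, and zero only if $D$ is constant. This quantity is the expected loss at $Q+D$ from using the action that is optimal at $Q$.

**Steady states.** A stochastic matrix with entries at least $c$ contracts total variation by the factor $1-c$. Consider a two-sided sequence of transition matrices, and suppose that the minimal entries of their products over disjoint stretches of the past have infinite sum. Then exactly one two-sided chain has these transitions. It is the limit of chains started arbitrarily in the remote past.

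Conditional on $\mathbf z=(z_t)_{t\in\mathbb Z}$, this applies almost surely to the transitions induced by $\sigma_u$. For long enough stretches, Assumption 1 makes the minimal entries a positive stationary sequence, and such a sequence has infinite sum. This defines the steady state. Given $\mathbf z$, the law of the observed history up to date $t$ depends only on $(z_s)_{s\le t}$. Hence $(z_t,x_t,a_t)$ is a stationary Markov chain.

**Plans.** A path uses only one entry of a plan at each date. Randomizing at each date and state is therefore the same as drawing a plan with independent entries in advance.

Given $y$ and $t$, an *avoiding plan* chooses, at each date $s<t$ and state $x\notin\mathrm{Pre}^{t-s}\{y\}$, an action with $T(\mathrm{Pre}^{t-s-1}\{y\}|a,x)=0$. Under such a plan, $y$ can be reached at date $t$ from $x$ at date $s$ if and only if $x\in\mathrm{Pre}^{t-s}\{y\}$. Note also that $\mathrm{Pre}$ is monotone and $\mathrm{Pre}(\varnothing)=\varnothing$.

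**Weights.** Let $\mathcal F_0$ be the history of states, actions and the hidden chain up to $(z_0,x_0)$.

**Lemma 1.** *Let $n\ge1$ and $Y_t=\mathrm{Pre}^{n-t}\{y\}$. Suppose that $T(Y_1|a,x)>0$ for all $a\in U$. Define*
$$R=1\{x_0=x,\,a_0\in U\}\prod_{t=1}^n\frac{1\{x_t\in Y_t\}}{T(Y_t|a_{t-1},x_{t-1})},$$
*with $R=0$ if any indicator vanishes. Then $R$ is bounded, it vanishes unless $x_n=y$, and*
$$\mathrm E[R\,|\,\mathbf z,\mathcal F_0]=1\{x_0=x\}\,\sigma_u(U|x,z_0).$$

*Proof.* If the preceding indicators equal one, the $t$-th denominator is positive. The $t$-th factor then has mean one given $\mathbf z$ and the history up to $a_{t-1}$. Integrate the factors from last to first. □

## B Proofs

Throughout, $f=v-u$, $\Delta=V_v-V_u$ and $D=Q_v-Q_u$. Both $\Delta$ and $D$ are bounded by $\|f\|_\infty/(1-\beta)$, and
$$D(a,x,z)=f(a,x)+\beta\,T(a,x)\cdot\mathrm E[\Delta(\cdot,z_1)|z_0=z].\tag{2}$$
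Statements about $z$ hold $\nu$-almost everywhere.

### B.1 Proof of Theorem 1

**Part i).** The sets $\mathrm{Pre}^n\{y\}$ are nonempty and eventually periodic. Hence there are $d\ge1$ and $x$ such that $x\in\mathrm{Pre}^n\{y\}$ for every positive multiple $n$ of $d$. For such $n$, let $R_n$ be the weight of Lemma 1 with $U=A$. Let
$$\hat\mu_n=(1-\beta)\sum_{t\ge0}\beta^t\,1\{a_{n+t},x_{n+t}\},$$
where $1\{a,x\}$ is a unit vector of $\mathbb R^{A\times X}$. Let $\phi(z)$ be the expectation of $\hat\mu_0$ for an agent starting at $(y,z)$, so that $\mu^y(u)=\mathrm E\,\phi(z_0)$.

Let $\mathcal I$ be the $\sigma$-field of events invariant under the shift by $d$ dates. Up to null sets $\mathcal I\subseteq\mathcal F_0$: approximate an invariant event by one involving finitely many dates, and shift that event into the past. The Markov property at date $n$ and Lemma 1 give
$$\mathrm E[R_n\hat\mu_n|\mathcal I]=\mathrm E[R_n\phi(z_n)|\mathcal I]=\mathrm E[1\{x_0=x\}\phi(z_n)|\mathcal I].$$
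By the ergodic theorem and bounded convergence, the average of the last expression over $n=d,2d,\dots,Ld$ converges to $\Pr[x_0=x|\mathcal I]\;\mathrm E[\phi(z_0)|\mathcal I]$.

Moreover, $\Pr[x_0=x|\mathcal I]>0$ almost surely. On the invariant event where it vanishes, $x_n\ne x$ almost surely for all multiples $n$ of $d$. But $\Pr[x_n=x|\mathcal F_0]>0$ for large $n$ by Assumption 1, so that event is null. Therefore
$$\mu^y(u)=\mathrm E\left[\lim_{L\to\infty}\frac1L\sum_{j=1}^L\frac{\mathrm E[R_{jd}\,\hat\mu_{jd}|\mathcal I]}{\Pr[x_0=x|\mathcal I]}\right].$$
By the ergodic theorem again, each numerator and the denominator are limits of averages of observed variables along the dates $0,d,2d,\dots$. The right side is thus determined by $\mathcal L(u)$.

**Parts ii) and iii).** Define
$$\chi(x,z)=\Delta(x,z)-\sigma_u(\cdot|x,z)\cdot D(\cdot,x,z).$$
By Appendix A, $\chi\ge0$, with equality exactly when $D(\cdot,x,z)$ is constant. Substituting (2) and iterating gives
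$$W^y(v)-W^y(u)-\mu^y(u)\cdot f=(1-\beta)\,\mathrm E\sum_{t\ge0}\beta^t\chi(x_t,z_t),\tag{3}$$
where the agent starts at $y$ with $z_0\sim\nu$ and follows $\sigma_u$.

Thus $W^y$ has the subgradient $\mu^y(u)$ at every $u$, and is convex. As $f\to0$, the ratio $\chi/\|f\|_\infty$ is bounded and tends to zero pointwise, which proves differentiability.

By (3), $v$ solves (1) exactly when the right side of (3) vanishes. For large $t$, every state has positive probability given $\mathbf z$. Vanishing therefore means that $D(a,x,z)=\Delta(x,z)$ for all $a,x$ and almost all $z$. Integrating (2) over $z$ then gives $f\in N$. Conversely, $f\in N$ makes $D$ constant in $a$. □

### B.2 Proof of Theorem 2: sufficiency

Clearly i) implies ii). This Section shows that iii) implies i). By Theorem 1, only monotone cycles need to be considered. Exchanging $u$ and $v$ if necessary, suppose that $\to_f$ has a cycle.

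**Lemma 2.** *If $\eta$ is bounded and $U$ is favored at $x$, there is $\gamma>0$ such that $\sigma_v(U|x,z)\ge(1+\gamma)\sigma_u(U|x,z)$ for almost all $z$.*

*Proof.* Let $\bar\sigma=\int_0^1\nabla w(Q_u+sD)\,ds$, so that $\Delta=\bar\sigma\cdot D$. Since $Q_u$ and $D$ are bounded, $\bar\sigma$ is bounded away from zero. Given $\mathbf z$, draw a plan with independent entries $\pi_t(x')\sim\bar\sigma(\cdot|x',z_{t+1})$. Iterating (2) gives
$$D(a,x,z)=\mathrm E[q_\pi(a,x)|z_0=z].$$
Hence $D(a,x,z)\ge D(b,x,z)$ for all $a\in U$ and $b\notin U$.

For one such pair $a\succ_xb$. By discounting, $q_\pi(a,x)-q_\pi(b,x)$ is then bounded away from zero on all plans with a certain finite initial segment. The probability of that segment is bounded below uniformly in $z$. So for this pair $D(a,x,z)-D(b,x,z)\ge\kappa$, for some $\kappa>0$.

Consider the compact set of pairs $(Q,D)$ satisfying these bounds and inequalities. On it, passing from $Q$ to $Q+D$ almost never moves the optimal action out of $U$. By (S), it moves the optimal action into $U$ with positive probability. The increase in the probability of $U$ is continuous in $(Q,D)$, so it is at least some $\gamma>0$. Since $\sigma_u\le1$, the claim follows. □

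Follow the cycle for $L$ arrows, through states $x^1,x^2,\dots$ with favored sets $U^1,U^2,\dots$. Each arrow has a weight given by Lemma 1. Let $R$ be the product of these weights, each shifted to begin at the date $t_j$ at which the previous one ends. Then $R$ is a bounded function of the observed path, and
$$\mathrm E_uR=\mathrm E\Big[\Pr{}_u[x_0=x^1|\mathbf z]\prod_{j=1}^L\sigma_u(U^j|x^j,z_{t_j})\Big]>0.$$
The same formula holds for $v$. Boundedness and Assumption 1 give $\Pr_v[x_0=x^1|\mathbf z]\ge c$ for some $c>0$. By Lemma 2, $\mathrm E_vR\ge c(1+\gamma)^L\,\mathrm E_uR$. For large $L$ this shows that $\mathcal L(u)\ne\mathcal L(v)$. □

### B.3 Proof of Theorem 2: necessity

Suppose that iii) fails. I construct a finite logit process with $\mathcal L(u)=\mathcal L(v)$. Fix $\ell\ge1$ such that $\mathrm{Pre}^\ell\{y\}=\varnothing$ for every $y$, and let $k=\ell|X|$.

#### B.3.1 Classes of actions

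At a state $x$, call two actions *tied* if $\succeq_x$ holds in both directions, and *incomparable* if it holds in neither. Call $x$ *active* if not all actions are tied. Some state is active: otherwise a stationary plan would satisfy $h_\pi(x)=q_\pi(a,x)$ for all $a,x$, giving $f\in N$.

The *classes* at $x$ are the connected components of the graph that joins incomparable actions. Let $a\succeq_xb$ belong to different classes, and let $a'$ be incomparable with $a$. Then $a'$ is comparable with $b$, and $b\succeq_xa'$ is impossible by transitivity. So $a'\succeq_xb$. The same argument applies on the side of $b$. Hence $\succeq_x$ induces a total preorder on the classes.

Call maximal classes and their members *top*, and minimal ones *bottom*. A finite plan is top (bottom) if all its entries are. Two facts follow from the definitions.

- If $a$ is top and $b$ is not, then $a\succ_xb$.
- At an active state, a top class other than $A$ is favored. Otherwise all its members would be tied with all other actions, and the state would not be active.

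Replacing $f$ by $-f$ exchanges top and bottom.

**Lemma 3.** *Let $y$ be active and $x$ not active. If $T(\mathrm{Pre}^i\{y\}|a,x)>0$ for some $a$, then $x\in\mathrm{Pre}^{i+1}\{y\}$. Consequently, every state belongs to $\mathrm{Pre}^i\{y\}$ for some active $y$ and some $i\ge0$.*

*Proof.* Suppose $T(\mathrm{Pre}^i\{y\}|b,x)=0$ for some $b$. Take an avoiding plan for $y$ at date $i$. Choose its entries after date $i$ so that two actions at $y$ have different values at date $i$. Changing $\pi_i(y)$ from one to the other changes $q_\pi(a,x)$ but not $q_\pi(b,x)$. This contradicts the tie between $a$ and $b$.

For the second claim, apply the first backwards along a shortest path to an active state. □

#### B.3.2 Functions of plans

Let $\Pi_n$ be the set of plans for the dates $0,\dots,n-1$. The *kernel* of $\pi\in\Pi_n$ is the array
$$K_\pi(x_0,a_0,\dots,a_{n-1},x_n)=\prod_{t<n}1\{\pi_t(x_t)=a_t\}\,T(x_{t+1}|a_t,x_t).$$
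It gives the law of the path from every initial state. Juxtaposition of kernels denotes concatenation, extended bilinearly. Let $\bar K_n$ be the average of $K_\pi$ over $\Pi_n$, which is the kernel of uniform choice.

Let $\mathcal P_n(Y)$ be the span of the functions $\pi\mapsto K_\pi(x_0,\dots,x_n)$ with $x_n\in Y$. A *class function* is a function of the plan that depends only on the classes of its entries.

**Lemma 4.** *For every state $y$ and every $i\ge0$, each class function in $\mathcal P_k(\mathrm{Pre}^i\{y\})$ vanishes at all top plans and all bottom plans.*

*Proof.* By symmetry, consider a top plan $\pi^*$. By Lemma 3, the set $\mathrm{Pre}^i\{y\}$ may be enlarged so that $y$ is active.

Let $n\ge1$, and let $g\in\mathcal P_n(Y)$ be a class function that is nonzero at the first $n$ dates of $\pi^*$. Separating the last date, write
$$g=\sum_xg_{x,\pi_{n-1}(x)},\qquad g_{x,a}\in\mathcal P_{n-1}(\{x\}),$$
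where $g_{x,a}=0$ if $T(Y|a,x)=0$. For each $x\notin\mathrm{Pre}(Y)$, choose $b_x$ with $T(Y|b_x,x)=0$.

The function
$$g_0=\sum_{x\in\mathrm{Pre}(Y)}g_{x,\pi^*_{n-1}(x)}$$
is obtained from $g$ by fixing the last entries at $\pi^*_{n-1}$ on $\mathrm{Pre}(Y)$, and at $b_x$ elsewhere. It is therefore a class function.

For $x\notin\mathrm{Pre}(Y)$, the function $g_{x,a}$ is the change in $g$ when $\pi_{n-1}(x)$ goes from $b_x$ to $a$. So it is a class function, and it depends on $a$ only through its class. In particular, it vanishes unless every $a'$ in that class has $T(Y|a',x)>0$.

At $\pi^*$, either $g_0$ or one of these functions $g_{x,\pi^*_{n-1}(x)}$ is nonzero. This yields a class function in $\mathcal P_{n-1}(Y')$ that is nonzero at $\pi^*$, where either

1. $Y'=\mathrm{Pre}(Y)$; or
2. $Y'=\{x\}$, with $x\notin\mathrm{Pre}(Y)$ and $T(Y|a,x)>0$ for all $a$ in a top class at $x$.

If the Lemma failed, we could take $k$ such steps through nonempty sets. Suppose a step of the second kind starts from $Y=\mathrm{Pre}^j\{y'\}$ with $y'$ active. Then $x$ is active by Lemma 3, and the top class is not $A$. Hence $x\to_fy'$, and $Y'$ has the same form as $Y$.

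Since $\to_f$ is acyclic, there are at most $|X|-1$ steps of the second kind. Each run of steps of the first kind has length at most $\ell-1$. The total is at most $\ell|X|-1<k$, a contradiction. □

#### B.3.3 Switches that add up to a shift in time

Let $h_t(x)$ be the function that assigns to a plan the value $h_\pi(x)$ of its continuation from date $t$. Evaluate these functions at a finite plan by averaging over uniformly random later entries. Let $h^0\in\mathbb R^X$ be the value of choosing uniformly forever.

Call a pair $(t,x)$ with $t\ge k$ *forced* if $\mathrm{Pre}^{t-k}\{x\}\ne\varnothing$. This implies $t<k+\ell$. Let $\mathcal H$ be the span of the functions $h_t(x)$ over forced pairs. For $H\in\mathcal H$, let $\operatorname{osc}H$ be its maximum minus its minimum over infinite plans.

Let $\zeta=1/|\Pi_k|$. Choose $r\ge k+\ell$ so large that the following hold.

(R1) Any strict inequality $q_\pi(a,x)>q_\pi(b,x)$ that holds for some infinite plan also holds for some finite plan of each length at least $r$.

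(R2) If two plans agree before date $r$, the values of any $H\in\mathcal H$ at them differ by at most $(\zeta/8)\operatorname{osc}H$.

Both are possible by discounting. For (R2), the differences tend to zero for each element of a basis, and $\operatorname{osc}$ is a norm on the finite-dimensional space $\mathcal H$ modulo constant functions.

Fix $m\in\{2r,2r+1\}$. The *tail* of $\pi\in\Pi_{m+r}$ is the plan $\xi\in\Pi_r$ formed by its last $r$ dates. Let $e_\xi$ be the corresponding unit vector of $\mathbb R^{\Pi_r}$, and let $\bar e$ be the average of these vectors. Define
$$J_\pi=K_{\pi_{<m}}\otimes e_\xi ,$$
and let $\mathcal J$ be the span of these arrays. For a function of the plan, $\partial=\partial^{t,x}_{a,b}$ denotes its value with $\pi_t(x)=a$ minus its value with $\pi_t(x)=b$. In particular,
$$\partial h_t(x)=q_{\pi_{>t}}(a,x)-q_{\pi_{>t}}(b,x).$$

A *switch* consists of a date $t<m$, a state $x$, actions $a,b$, fixed entries $\pi_{\le t}$, and a distribution $\rho$ of the later entries such that $\mathrm E_\rho\,\partial h_t(x)>0$. Its *effect* is $\mathrm E_\rho\,\partial J_\pi$. Let $\mathcal C$ be the convex cone generated by the effects, and let $\mathcal S$ be its span.

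The space $\mathcal S$ contains $\partial^{t,x}_{a,b}J_\pi$ whenever $t<m$ and $x$ is active. If $a,b$ are not tied, (R1) shows that for one ordering of them the admissible $\rho$ form a nonempty open subset of the simplex, and such a set spans all point masses. If they are tied, pass through a third action that is tied with neither.

**Lemma 5.** *There is a linear combination $\omega$ of differences $K_\pi-K_{\pi'}$, with $\pi,\pi'\in\Pi_{m-r}$, such that $(\omega\bar K_r-\bar K_r\omega)\otimes\bar e$ lies in the relative interior of $\mathcal C$.*

*Proof.* Arrays of this form make up a linear subspace. Suppose it misses the relative interior of $\mathcal C$. Then some linear functional vanishes on the subspace and is strictly positive on that relative interior [Rockafellar, 1970, Theorem 11.2]. Let $G(\pi)$ be its value at $J_\pi$, and let $\bar G$, a function on $\Pi_m$, be the average of $G$ over tails. For each fixed tail, $G$ belongs to $\mathcal P_m(X)$. It has three further properties, where $t<m$.

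(a) *If $a\succ_xb$, then $\partial G\ge0$.* By (R1), every $\rho$ of full support defines a switch. Let $\rho$ tend to a point mass.

(b) *If $a$ and $b$ are incomparable at $x$, then $\partial G=\lambda\,\partial h_t(x)$, where $\lambda$ depends only on $\pi_{\le t}$.* Fix $\pi_{\le t}$, and view $\mathrm E_\rho\partial h_t(x)$ and $\mathrm E_\rho\partial G$ as linear forms in $\rho$. On the open positive orthant the first takes both signs, by (R1). Wherever it is nonzero there, the second has weakly the same sign. By continuity, the second vanishes on an open subset of the kernel of the first, and hence on the whole kernel.

(c) *For $\pi,\pi'\in\Pi_{m-r}$,*
$$\bar G(\pi,*)-\bar G(\pi',*)=\bar G(*,\pi)-\bar G(*,\pi'),$$
*where $*$ denotes averaging over $r$ dates.* This restates that the functional vanishes on the subspace.

I show in three steps that the functional vanishes on every effect, which is a contradiction.

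**Step 1. If $\pi^*\in\Pi_k$ is top or bottom, then $G(\pi^*,\cdot)$ is an element of $\mathcal H$ plus a function of the tail.**

Suppose not. Choose $H\in\mathcal H$ so that the first date $t$ on which $\Gamma=G(\pi^*,\cdot)-H$ depends is as late as possible. Then $k\le t<m$. For a state $y$, write $\partial^y$ for the family of all differences $\partial^{t,y}_{a,b}$. Let $\pi^y$ be an avoiding plan for $y$ at date $t$, restricted to the dates $k,\dots,t-1$.

First, $\partial^y\Gamma=0$ if $(t,y)$ is not forced. Under $\pi^y$, no state at date $k$ leads to $(t,y)$. Nor does any forced pair $(s,x)$, since $x\in\mathrm{Pre}^{t-s}\{y\}$ would make $(t,y)$ forced. Thus both $\partial^yG(\pi^*,\cdot)$ and $\partial^yH$ vanish under $\pi^y$. The claim follows because $\Gamma$ does not depend on dates before $t$.

Next, there is a forced pair $(t,y)$ for which $\partial^y\Gamma$ is not a scalar multiple of $\partial^yh_t(y)$. Otherwise, subtracting a combination of the forced $h_t(y)$ would remove all dependence on date $t$, contrary to the choice of $H$.

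For this $y$, take a linear functional $\psi$ with $\psi(\partial^yh_t(y))=0$ and $\psi(\partial^y\Gamma)\ne0$. For a function $g$ of the entries from date $k$ on, define
$$\varphi(g)=\psi\big(\partial^yg(\pi^y,\cdot)\big).$$
Once the entries before $t$ are fixed, each $\partial^yh_s(x)$ is a scalar multiple of $\partial^yh_t(y)$. Hence $\varphi$ vanishes on constants and on every $h_s(x)$ with $s\ge k$.

Now consider the function $g^*(\pi)=\varphi(G(\pi,\cdot))$ on $\Pi_k$.

- It satisfies $g^*(\pi^*)=\varphi(\Gamma)\ne0$.
- It is a class function. By (b), exchanging incomparable actions at a date before $k$ changes $G(\pi,\cdot)$ by a constant plus a linear combination of the functions $h_k(x)$.
- It belongs to $\mathcal P_k(\mathrm{Pre}^{t-k}\{y\})$. To see this, split each path in the expansion of $G$ at date $k$. Under $\pi^y$, a path with $x_k\notin\mathrm{Pre}^{t-k}\{y\}$ cannot visit $(t,y)$, so $\varphi$ annihilates its term.

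These three facts contradict Lemma 4.

**Step 2. $\bar G$ is constant.**

Let $O=\max\bar G-\min\bar G$. For $\pi^*$ top or bottom, Step 1 shows that $\bar G(\pi^*,\cdot)$ is a constant plus some $H\in\mathcal H$, evaluated on $\Pi_m$. By (R2), the range of $H$ on $\Pi_m$ has width at least $(1-\zeta/4)\operatorname{osc}H$. Hence
$$\operatorname{osc}H\le2O.\tag{4}$$
By (R2) again, if a plan is top or bottom in its first $k$ dates, changing it from date $r$ on changes $\bar G$ by at most $\zeta O/4$.

By (a), $\bar G$ has a maximizer whose first $k$ dates are top, and a minimizer whose first $k$ dates are bottom. Apply (c) with $\pi$ and $\pi'$ their truncations to the first $m-r\ge r$ dates. The left side is at least $(1-\zeta/2)O$.

The right side is an average, over the first $r$ dates, of differences that are at most $O$. With probability at least $\zeta$ the first $k$ dates are top, and the difference is then at most $\zeta O/4$. So the right side is at most $(1-3\zeta/4)O$. This forces $O=0$.

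**Step 3. The functional vanishes on every effect.**

By (4) and Step 1, $G(\pi^*,\cdot)$ is a function of the tail alone whenever $\pi^*$ is top or bottom. By Step 2, all these functions have the same mean.

Given any $\pi\in\Pi_k$, replace its non-top entries by top ones to obtain $\pi^+$, and its non-bottom entries by bottom ones to obtain $\pi^-$. By (a),
$$G(\pi^-,\cdot)\le G(\pi,\cdot)\le G(\pi^+,\cdot).$$
The two bounds have equal means, so they coincide. Thus $G$ does not depend on the dates $k,\dots,m-1$.

Finally, let $t<k$. The average of $\partial G$ over tails is zero. In case (a), this gives $\partial G=0$. In case (b), the average of $\partial h_t(x)$ over tails is not identically zero, by (R1) and $m-t-1\ge r$. Hence $\lambda=0$. Every switch falls under (a) or (b), which completes the proof. □

By Lemma 5, there are finitely many switches, with effects $d_i$ spanning $\mathcal S$, and numbers $\alpha_i>0$ such that
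$$\sum_i\alpha_id_i=(\omega\bar K_r-\bar K_r\omega)\otimes\bar e.\tag{5}$$
Indeed, a point in the relative interior remains in $\mathcal C$ after a small multiple of the sum of a spanning set of effects is subtracted. Fix such switches for each of the two values of $m$.

#### B.3.4 The shock process

Time is divided into independent blocks. At the start of a block, $m$ is drawn from $\{2r,2r+1\}$ with equal probabilities, and the block lasts $m+r$ dates. A type $\tau$ is then drawn with probability $p_\tau>0$, to be chosen below. Dependence on $m$ is suppressed. There are two kinds of types.

- A *plain* type is a plan $\pi\in\Pi_{m+r}$.
- A *switching* type is one of the switches in (5). Its plan is fixed up to the date $t$ of the switch. The later entries are drawn from $\rho$ at date $t+1$.

The hidden state $z$ records $m$, the type, the date within the block, and the entries drawn so far. Restricted to states of positive probability, this chain is finite and irreducible. It is aperiodic because the two block lengths are coprime.

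Let $\delta\in(0,1)$. Define $\sigma(\cdot|x,z)$ to follow the plan with probability $1-\delta$, and to choose uniformly with probability $\delta$. At the date and state of a switch, the plan's entry is replaced by a fair lottery between $a$ and $b$. As in the usual logit inversion, set
$$\eta(a,x,z)=\log\sigma(a|x,z)-u(a,x).$$
Then $V_u=0$ and $\sigma_u=\sigma$. Behavior under $v$ is determined by (2) and
$$\Delta(x,z)=\log\sum_a\sigma(a|x,z)e^{D(a,x,z)},\qquad \sigma_v=\sigma e^{D-\Delta}.\tag{6}$$

**Behavior within a block.** For now, treat the expected value $h\in\mathbb R^X$ of $\Delta$ at the start of the next block as a parameter. Equations (2) and (6) can then be solved backwards within each block. The solution does not involve the weights $p_\tau$. It is continuous in $(h,\delta)$, including at $\delta=0$.

Let $\mathcal K$ be the closed convex hull of the vectors $h_\pi$. It contains $h^0$. If $h\in\mathcal K$, then $\mathcal K$ also contains every vector whose $x$-th coordinate lies, for each $x$, between the minimum and the maximum over $a$ of $f(a,x)+\beta T(a,x)\cdot h$. This is because the corners of that box belong to $\mathcal K$. By backward induction, all the vectors $\Delta(\cdot,z)$ then lie in $\mathcal K$. At a state that is not active, $D$ is therefore constant in $a$, and $\sigma_v=\sigma$.

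Given the type and the realized plan, behavior is a randomized rule indexed by dates and states. Take its kernel over the first $m$ dates, tensor it with $e_\xi$, and average over the realized plan. Call the result $J_\tau$ under $u$, and $J'_\tau$ under $v$. Then $J_\tau\in\mathcal J$. Also $J'_\tau-J_\tau\in\mathcal S$, as one sees by changing the rule at one date and one active state at a time.

During the last $r$ dates, behavior depends only on the tail, and not on $m$ or the type. Let $B_\xi$ and $B'_\xi$ be its kernels under $u$ and $v$. Their averages over $\xi$ are $\bar K_r$ and a kernel $B'$, respectively.

**Choosing the weights.** Let $M=\bar K_{m-r}+\gamma\omega$, with $\gamma>0$ small enough that $M$ is a convex combination of kernels of plans. I look for weights that satisfy
$$\sum_\tau p_\tau J_\tau=B'M\otimes\bar e,\qquad\sum_\tau p_\tau(J'_\tau-J_\tau)=(M\bar K_r-B'M)\otimes\bar e.\tag{7}$$
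The right sides belong to $\mathcal J$ and $\mathcal S$. For the second, write
$$M\bar K_r-B'M=\gamma(\omega\bar K_r-\bar K_r\omega)+(\bar K_r-B')M.$$
The first term is covered by (5). The second is covered because $B_\xi$ and $B'_\xi$ come from rules that differ only at active states. Any solution of (7) has $\sum_\tau p_\tau=1$, by summing the first equation over all tails and all paths from one initial state.

First let $\delta=0$. Plain types then have $J'_\tau=J_\tau=J_\pi$, and $B'=\bar K_r$. Switching type $i$ has
$$J'_i-J_i=\kappa_i(h)\,d_i,$$
where $\kappa_i(h)$ is the probability of $a$ at the switch under $v$, minus $1/2$. At $h=h^0$, the log odds of $a$ against $b$ equal $\mathrm E_\rho\,\partial h_t(x)>0$. Hence there is $c>0$ such that all the $\kappa_i$ are positive on the compact convex set
$$\mathcal K_0=\{h\in\mathcal K:\ \|h-h^0\|_\infty\le c\}.$$

For $h\in\mathcal K_0$, the weights $p_i=\gamma\alpha_i/\kappa_i(h)$ solve the second equation of (7). The first is then solved by plain weights of the form $1/|\Pi_{m+r}|+O(\gamma)$, chosen continuously in $h$. They are positive for small $\gamma$. Moreover, the linear map from $p$ to the left sides of (7) is onto $\mathcal J\times\mathcal S$, since the $J_\pi$ span $\mathcal J$ and the $d_i$ span $\mathcal S$.

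Now fix such a $\gamma$. By compactness, this map remains onto for all $h\in\mathcal K_0$ when $\delta$ is small. Correct the solution for $\delta=0$ by the vector of least norm that restores (7). This gives positive solutions $p(h)$, continuous in $h$, which converge uniformly to the previous ones as $\delta\to0$.

**Closing the model.** Let $\Phi(h)$ be the expected value of $\Delta$ at the start of a block, computed with terminal value $h$ and weights $p(h)$, and averaged over $m$. This is a continuous map from $\mathcal K_0$ to $\mathcal K$.

As $\delta\to0$ and then $\gamma\to0$, $\Phi$ converges uniformly to the value of one block of uniform choices, with payoffs $f$ and terminal value $h$. The limit map fixes $h^0$ and contracts by a factor of at most $\beta$. So for small $\gamma$, and then small $\delta>0$, $\Phi$ maps $\mathcal K_0$ into itself. By Brouwer's theorem it has a fixed point $h$. With the weights $p(h)$, the function $\Delta$ solves the Bellman equation under $v$, and (7) holds for optimal behavior.

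**Equality of the observed laws.** By (7), the kernel of a block given its length is
$$B'M\bar K_r\ \text{ under }u,\qquad M\bar K_rB'\ \text{ under }v.$$
Condition on the starting dates of the blocks. Types are independent across blocks, so the observed process follows the concatenation of these kernels. Let $M_j$ be the kernel $M$ for the length of block $j$. The two concatenations are
$$\cdots(B'M_j\bar K_r)(B'M_{j+1}\bar K_r)\cdots\qquad\text{and}\qquad\cdots(M_j\bar K_rB')(M_{j+1}\bar K_rB')\cdots .$$
The second is the first brought forward by $r$ dates. Choice probabilities are bounded below, so by Appendix A each concatenation determines a unique two-sided law.

Thus, given the starting dates, the observed law under $v$ is the observed law under $u$ shifted by $r$. Averaging over the starting dates shows that $\mathcal L(v)$ is a shift of $\mathcal L(u)$. Since $\mathcal L(u)$ is stationary, the two are equal. □

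### B.4 Proof of Propositions 1 and 2

When the next state equals the action, Assumption 1 holds and $\mathrm{Pre}\{y\}=\varnothing$ for every $y$. So no state is unavoidable, and $x\to_fy$ if and only if $\{y\}$ is favored at $x$.

**Proposition 1.** Let $s_\pi=h_\pi(1)-h_\pi(0)$. The difference $q_\pi(1,x)-q_\pi(0,x)$ equals $\theta-c+\beta s_\pi$ at $x=0$, and $\theta+c+\beta s_\pi$ at $x=1$.

The four possible first entries of a plan give $s_\pi=\pm c$ or $s_\pi=\pm(\theta+\beta s_{\pi'})$, where $\pi'$ is the continuation. The set of values of $s_\pi$ is therefore symmetric. Its maximum solves $s^*=\max\{|c|,\,|\theta|+\beta s^*\}$, so
$$s^*=\max\{|c|,\ |\theta|/(1-\beta)\}>0.$$
In particular, the two actions are never tied, so $f\notin N$. Since $\dim N=2$, this also justifies the parametrization of Section 4.2.

If the actions are comparable at some $x$, then $\{x\}$ is favored at $x$ for $f$ or for $-f$, which gives a loop. If they are incomparable at both states, there are no arrows. Hence there is no monotone cycle exactly when $|\theta-c|<\beta s^*$ and $|\theta+c|<\beta s^*$, that is, when $|\theta|+|c|<\beta s^*$. This is equivalent to
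$$|\theta|+|c|<\frac{\beta|\theta|}{1-\beta},$$
which is the stated inequality. It has a solution if and only if $\beta>1/2$. Theorem 2 completes the proof.

**Proposition 2.** Let $f(a,x)=1\{a=2,\,x=1\}$. For distinct states $a$ and $b$, consider a plan that sends $a$ to $1$ and then to $2$, and sends $b$ to $3$ and keeps it there. It has $h_\pi(a)>0=h_\pi(b)$. Hence any two distinct actions with $f(a,x)=f(b,x)$ are incomparable at $x$. In particular, $f\notin N$.

No arrow leaves a state $x\ne1$, for $f$ or for $-f$, since all distinct actions are incomparable there. There is no loop at state $1$, since actions $1$ and $3$ are incomparable. So $f$ has no monotone cycle.

If $|A|\ge4$, let instead $f(a,x)=1\{a\in\{1,2\}\}$. A plan that sends $a$ to $1$ and $b$ to $3$, and keeps them there, has $h_\pi(a)>h_\pi(b)$. Again, distinct actions with equal $f$ are incomparable. Every action is thus incomparable with some other action, so $f\notin N$ and no singleton is favored. In both cases Theorem 2 applies to $v=u+f$. □
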